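# Robustly Complete Finite Abstractions for PCTL* Control of Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study controller synthesis for perturbed stochastic systems and specifications in PCTL\*, where probability bounds on infinite-horizon properties may be combined and nested. Formulas are in positive normal form, each probability operator is evaluated against its own worst-case perturbation, and controllers may randomize their inputs and their memory. We prove that this problem is decidable up to any tolerance $\delta>0$ on finite Markov decision processes with rational polytopic uncertainty, which include interval models and turn-based stochastic games. The algorithm either certifies that no controller enforces the formula, or returns a finite-memory controller that enforces it with the bounds lowered by $\delta$. Almost-sure bounds are kept exactly. Without the tolerance the problem is undecidable. In particular, the Pareto set of several LTL objectives in a stochastic game can be approximated without any stopping assumption. The result extends to computable Lipschitz systems with a bounded working space, rectangular labels and finitely many inputs, up to an arbitrarily small increase of an $\mathcal L_1$-perturbation that may depend on the noise, or of an $\mathcal L_\infty$-perturbation when the noise is bounded. The key step shows that the probabilities a controller has promised can be confined to a finite grid without rounding errors accumulating over time. The mesh is computable, but we make no claim of efficiency.

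**Keywords:** Stochastic control systems · Finite abstraction · Robust completeness · PCTL\* · Multi-objective stochastic games · Decidability

## 1 Introduction

An abstraction is sound if controllers designed for it work on the concrete system. It is robustly complete if it also yields a controller whenever a slightly more perturbed system has one. Liu [1] established robust completeness for nonlinear systems without noise. Meng and Liu carried the notion to stochastic systems with $\mathcal L_1$-perturbations, first for verification [2] and then for synthesis [3]. More recent work studies the convergence of uncertain Markov decision process (MDP) abstractions for finite-trace specifications [4] and solves $\omega$-regular objectives on the resulting models [5]. These results concern the probability of one linear-time property.

Specifications often contain several bounds, and some of them refer to what can still be guaranteed later. An example is
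$$\mathsf P_{\ge0.9}[\Box\Diamond\,\mathit{survey}]\ \wedge\ \mathsf P_{\ge0.99}\big[\Box\,\mathsf P_{\ge0.8}[\mathit{safe}\ \mathsf U\ \mathit{base}]\big].$$
Probabilistic computation tree logic (PCTL) and its extension PCTL\* express such requirements. PCTL was the target of the interval abstractions of Lahijanian, Andersson and Belta [6], on which [2] builds. For these logics, discretizing the state space does not settle the problem. Exact PCTL synthesis is highly undecidable on finite MDPs [7], and so is PCTL satisfiability [8].

Known algorithms bound the memory in advance [9] or restrict the path formulas, for example to finite windows [10]. Conjunctions of unnested linear temporal logic (LTL) bounds are decidable on MDPs without uncertainty [11]. Perturbations turn the problem into a game. There, Pareto sets can be approximated for stopping games [12,13] and, by a theorem of Ashok et al. [14], for conjunctions of reachability objectives. The latter is the closest earlier result. To the best of our knowledge, approximability was not known for conjunctions of LTL objectives in general stochastic games, or for nested formulas with liveness requirements.

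Our first contribution is a decision procedure, up to any positive tolerance on the bounds, for positive PCTL\* formulas on finite systems with polytopic uncertainty (Theorem 2). Each operator is read in the worst case, and controllers may update their memory at random. The procedure also shows that finite memory suffices up to the tolerance. Our second contribution is robust completeness for the same specifications on nonlinear stochastic systems that satisfy Assumption 1 (Theorem 3). No stability, ergodicity, discounting or nondegeneracy of the noise is assumed.

Both follow from Theorem 1. Meng and Liu [2] distinguish finite-state abstractions, which retain a continuum of measures, from finite ones. With several bounds, the continuum that matters is the vector of probabilities that the controller still owes. Rounding this vector at every step would lose everything over an infinite horizon. Theorem 1 shows that the controller can nevertheless be rebuilt so that the vector always lies on a grid of computable mesh.

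Several ingredients come from earlier work. Vectors of promised values serve as memory in [12,13], and [14] analyzes games one supporting direction at a time. We order automaton runs by age, in the manner of appearance records [15], and one case of our induction follows the recursion for Muller games [16,17]. The touching argument is modelled on comparison principles for viscosity solutions [18]. The state-space discretization is essentially that of [19,20].

Section 2 introduces the models. Section 3 constructs the abstraction and establishes its soundness. Section 4 proves robust completeness, and Section 5 concludes.

**Notation.** Vectors are compared componentwise, and $\mathbf 1$ is the all-ones vector. We write $|\cdot|$ for the infinity norm and $|\cdot|_2$ for the Euclidean norm. For $X\subseteq\mathbb R^k$, $\operatorname{dc}(X)$ is the set of vectors dominated by a convex combination of points of $X$. A distribution *charges* a point if it gives it positive probability. We use freely that the mean of a bounded random vector is a finite convex combination of its values.

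## 2 Preliminaries

### 2.1 Controlled Markov systems

**Definition 1.** A *controlled Markov system* is a tuple $(\mathcal X,U,[\![\mathcal T]\!],\Pi,L)$. Here $\mathcal X$ is a Borel state space, $U$ is a finite input set, $[\![\mathcal T]\!](x,u)$ is a nonempty set of laws on $\mathcal X$, $\Pi$ is a finite set of propositions, and $L:\mathcal X\to2^\Pi$ is Borel. The system is *finite polytopic* if $\mathcal X$ is finite and each $[\![\mathcal T]\!](x,u)$ is a polytope with rational vertices.

Interval MDPs and turn-based stochastic games with rational data are finite polytopic systems.

A *controller* has a countable set of modes and an initial mode. A *history* is a sequence $x_0\mathsf m_0u_0\cdots x_t\mathsf m_t$ of states, modes and inputs. It is extended in three steps:

1. The controller draws $u_t$.
2. An *adversary* selects a law in $[\![\mathcal T]\!](x_t,u_t)$, from which $x_{t+1}$ is drawn.
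3. The controller draws $\mathsf m_{t+1}$.

All rules are Borel and may depend on all earlier states, modes and inputs. The controller does not observe the selected law. It has *finite memory* if it has finitely many modes and uses only its current mode, the current input, and the cell of the new state in a finite partition.

### 2.2 Branching-time specifications

State and path formulas of PCTL\* in positive normal form are
$$\Phi::=a\mid\neg a\mid\Phi\wedge\Phi\mid\Phi\vee\Phi\mid\mathsf P_{\bowtie\rho}[\Psi],\qquad
\Psi::=\Phi\mid\Psi\wedge\Psi\mid\Psi\vee\Psi\mid\mathsf X\Psi\mid\Psi\,\mathsf U\,\Psi\mid\Psi\,\mathsf R\,\Psi,$$
where $a\in\Pi$, $\bowtie\ \in\{\ge,>\}$ and $\rho\in[0,1]$ is rational. A set $A$ of state subformulas is *consistent* with a state $x$ if its literals hold at $x$, it contains both parts of each of its conjunctions, and it contains a part of each of its disjunctions.

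**Definition 2.** A controller *enforces* $\Phi$ from $x_0$ if histories can be annotated, in a Borel way, with sets of state subformulas consistent with their last states, so that:

- the annotation of the initial history contains $\Phi$;
- if the annotation of a history contains $\mathsf P_{\bowtie\rho}[\Psi]$, then the infimum over adversaries of the probability that the sequence of annotations from that history onward satisfies $\Psi$ is $\bowtie\rho$.

Formulas are monotone in their subformulas. Hence this is the usual inductive semantics whenever the satisfaction sets are Borel, and in particular on finite systems.

For $\delta>0$, let $\Phi^\delta$ be obtained by replacing every operator $\mathsf P_{\bowtie\rho}$ other than $\mathsf P_{\ge1}$ by $\mathsf P_{\ge\max(0,\rho-\delta)}$.

**Remark 1.** Take $\mathcal X=U=2^\Pi$ and let input $u$ lead surely to state $u$. Controllers then describe arbitrary countable labelled Markov chains. Exact enforceability therefore contains PCTL satisfiability, which is undecidable [8].

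### 2.3 Discrete-time continuous-state stochastic systems

We consider
$$X_{t+1}=f(X_t,u_t)+b(X_t)w_t+\vartheta\xi_t \tag{1}$$
with i.i.d. noise $w_t$ and a working space $\mathcal W$. The complement of $\mathcal W$ is collapsed to an absorbing state $\Delta$.

Fix $p\in\{1,\infty\}$. The perturbation $\xi_t$ may depend on the history, the input and $w_t$. Its conditional $\mathcal L_p$-norm, given the history and the input, is at most one. Thus the adversary selects any law within $p$-Wasserstein distance $\vartheta$ of the law of $f(x,u)+b(x)w_t$. For $p=1$ this is the type of ball used in the completeness argument of [2]. We denote the resulting system by $\mathbb X_\vartheta$.

**Assumption 1.** The set $\mathcal W$ is a bounded rational box, and $L$ is constant on the cells of a given rational rectangular partition. The maps $f(\cdot,u)$ and $b$ are computable and Lipschitz on $\mathcal W$, with known constants. The law of $w_t$ can be effectively approximated in $p$-Wasserstein distance by finitely supported rational laws.

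This covers Gaussian noise for $p=1$ and, for example, uniform noise on a rational box for $p=\infty$.

### 2.4 Promise games

**Definition 3.** A *promise game* $G$ with $k\ge0$ coordinates has a finite set $S$ of states and families $\mathcal F_0,\dots,\mathcal F_k\subseteq2^S$. Each state $s$ has:

- its own finite set $O_s$ of *outcomes*, and a finite nonempty set $\Gamma_s$ of distributions on $O_s$ that together charge every outcome;
- for each $o\in O_s$, a set $S_o\subseteq S$ of *successors* and a set $E_o\subseteq\mathbb R^k$ of *stop offers*, either of which may be empty;
- a *floor* $c_s\le\mathbf 1$, a *level* $m(s)\in\{1,\dots,k+1\}$, and an *offer map* $\Lambda_s:\mathbb R^k\to\mathbb R^k$.

For $j<m(s)$ we require $\Lambda_s(v)_j=v_j$. For $j\ge m(s)$, $\Lambda_s(v)_j$ is a constant, or a constant plus one coordinate of $v$. We say that $s$ *releases* the coordinates $j\ge m(s)$.

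Each $\Lambda_s$ is affine and monotone, and $\Lambda_s(v-t\mathbf 1)\ge\Lambda_s(v)-t\mathbf 1$ for $t\ge0$. A state is *enterable* if it belongs to some $S_o$.

The game has *size* $n\ge2$ if it has at most $n$ states and at most $n$ outcomes in total, all positive probabilities are at least $1/n$, and all floors, stop offers and vectors $\Lambda_s(v)$ with $c_s\le v\le\mathbf 1$ lie in $[-n,n]^k$.

For a *slack* $\sigma>0$, the game $G^\sigma$ has floors $c_s-\sigma\mathbf 1$, and its offer maps $\Lambda^\sigma_s$ add $\sigma$ to every released coordinate. Nothing else changes.

**Definition 4.** A *strategy* is a countable set of nodes of three kinds. An *inner node* $h$ has a state $s(h)$, a *promise* $v(h)$ with $c_{s(h)}\le v(h)\le\mathbf 1$, and the *offer* $\Lambda_{s(h)}(v(h))$. *Stop leaves* and *failure leaves* carry only an offer in $[-n,n]^k$.

For each inner node $h$ and $o\in O_{s(h)}$, the strategy specifies a distribution $\mu_{h,o}$. It is supported on inner nodes with states in $S_o$, stop leaves with offers in $E_o$, and failure leaves. With $\bar\omega_{h,o}$ denoting its mean offer, we require
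$$v(h)\le\sum_o\nu(o)\,\bar\omega_{h,o}\qquad\text{for all }\nu\in\Gamma_{s(h)}. \tag{2}$$

In a *play*, the adversary repeatedly selects $\nu\in\Gamma_{s(h)}$, possibly at random and using the past. An outcome $o$ is drawn from $\nu$ and the next node from $\mu_{h,o}$. The play ends if it reaches a leaf. Let $I$ be the set of states that an infinite play $(h_t)$ visits infinitely often. A play is *lost* if it ends at a failure leaf, or if it is infinite and violates
$$I\in\mathcal F_0,\quad\text{and}\quad I\in\mathcal F_j\ \text{ whenever }\ 1\le j<\min_{s\in I}m(s)\ \text{ and }\ \liminf_t v_j(h_t)>0. \tag{3}$$

Let $\operatorname{risk}(h)$ be the supremum over adversaries of the probability of losing from $h$. Condition (3) does not depend on any finite prefix, so risk is a supermartingale under every adversary.

A *winning $N$-grid strategy* is a finite strategy whose promises lie in $N^{-1}\mathbb Z^k$ and whose nodes all have risk zero. When $N$ is fixed, we call its inner nodes *winning nodes*.

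## 3 Soundness of Grid Abstractions

Let $\mathbb I$ be a finite polytopic system with state set $Q$, and let $\Phi$ be a formula. We construct a promise game $G(\mathbb I,\Phi)$. The proofs for this section are in Appendix A.

For each subformula $\mathsf P_{\bowtie\rho}[\Psi]$, take a deterministic Rabin automaton for $\Psi$ whose letters are sets $A$ of state subformulas [21]. Let $a_\Psi$ be its initial state. Form the disjoint union of these automata. Write $k$ for its number of states and $a\cdot A$ for its transitions.

We keep all automaton states in a list $\mathbf a=(a_1,\dots,a_k)$. To read $A$, apply the transition to every entry, keep only the first occurrence of each result, and append the missing states in a fixed order. Call the new list $\mathbf a\cdot A$, and let $\iota(j)$ be the position of $a_j\cdot A$ in it. There is an $m\le k+1$ such that
$$\iota(j)=j\ \text{ for }j<m,\qquad \iota(j)<j\ \text{ for }j\ge m. \tag{4}$$

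The game has no stop offers, and it has two kinds of states.

- A *reading state* is $(q,\mathbf a,A,B)$. Here $A$ is consistent with $q$, and $B$ is a set of automaton states that contains $a_\Psi$ whenever $\mathsf P_{\ge1}[\Psi]\in A$. Its level is $k+1$. Its floor in coordinate $j$ is $1$ if $a_j\in B$, is otherwise $\rho$ if $a_j=a_\Psi$ and $\mathsf P_{\bowtie\rho}[\Psi]\in A$, and is $0$ in all remaining cases. It has one outcome, with successors $(q,\mathbf a,A,B,u)$ for $u\in U$.
- An *acting state* is $(q,\mathbf a,A,B,u)$. It has floor $0$, level $m$ from (4), and $\Lambda(v)_j=v_{\iota(j)}$. Its distributions are the vertices of $[\![\mathcal T]\!](q,u)$, and its outcomes are the states $q'$ that they charge. The successors of $q'$ are the reading states $(q',\mathbf a\cdot A,A',B')$ with $B'\supseteq B\cdot A$.

We put $\mathcal F_0=2^S$. A set $I$ belongs to $\mathcal F_j$ if the set of $j$th list entries of its reading states is accepting. A reading state is *initial* if $q=q_0$ and $\Phi\in A$.

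Coordinate $j$ of a promise is meant as a lower bound on the acceptance probability from the $j$th automaton state in the list. The set $B$ records almost-sure obligations.

**Proposition 1.** If some controller enforces $\Phi$ from $q_0$, then $G(\mathbb I,\Phi)$ has a strategy with a node of risk zero at an initial state.

**Proposition 2 (Soundness).** Let $0<\delta<1$ and $\sigma=\delta/(k+1)$. For any $N$, a winning $N$-grid strategy for $G(\mathbb I,\Phi)^\sigma$ with a node at an initial state defines a finite-memory controller that enforces $\Phi^\delta$ from $q_0$.

**Proposition 3.** Given $N$ and a rational $\sigma$, one can decide whether such a strategy exists, and compute one if it does.

## 4 Robust Completeness of Grid Abstractions

It remains to pass from arbitrary strategies to grid strategies.

**Theorem 1.** There are computable functions $\zeta(k,n,\sigma)>0$ and $N(k,n,\sigma)$ with the following property. Let $G$ be a promise game with $k$ coordinates and size $n$, and let $\sigma\in(0,1]$ be rational. If an inner node $h_0$ of a strategy for $G$ has risk at most $\zeta$, then $G^\sigma$ has a winning $N$-grid strategy with a node at $s(h_0)$ whose promise is at least $v(h_0)-\sigma\mathbf 1$.

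The application needs only risk zero and no stop offers. The induction needs the general statement.

### 4.1 Operations on strategies

*Mixing.* Suppose a grid vector is above the floor of $s$ and below a convex combination of promises of winning nodes at $s$. Then it is itself the promise of a winning node. To see this, add one new node whose distributions are the corresponding averages.

*Substitution.* Suppose we have finitely many winning strategies for variants of $G^\sigma$ in which successors were removed and stop offers added. An added stop leaf at outcome $o$ may be replaced by a finite mixture of nodes permitted at $o$, provided that the mean offer does not decrease. This preserves (2). We call a passage through a replaced leaf a *switch*. Since (3) ignores prefixes, lost plays with finitely many switches have probability zero.

For the next lemma, suppose that some outcomes are *marked*. A distribution $\nu\in\Gamma_s$ is *tight* if it charges no marked outcome. An outcome is *firm* if some tight distribution charges it.

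**Lemma 1.** Consider a strategy in a game of size $n$, a node $h$, and $r>0$. Let $D$ be a nonnegative function on $h$ and on the nodes reached from it through firm outcomes. Suppose that $\sum_o\nu(o)\int D\,d\mu_{h',o}\le D(h')$ whenever $\nu$ is tight and $D(h')<r$. Then, under every adversary, the probability of reaching $\{D\ge r\}$ from $h$ through firm outcomes only is at most $(D(h)/r)^{1/n^2}$.

**Proof.** Put $\alpha=1/n^2$, and kill the process at the first outcome that is not firm. Under a tight distribution, $D^\alpha$ does not increase in expectation, by concavity.

A distribution that is not tight gives the firm outcomes total probability at most $1-1/n$. Every firm outcome satisfies $\int D\,d\mu_{h',o}\le nD(h')$. So the expectation of $D^\alpha$ is multiplied by at most $(1-1/n)n^\alpha\le1$. The maximal inequality for nonnegative supermartingales gives the claim. ∎

### 4.2 Proof of Theorem 1

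We prove the statement for games with at most $l$ enterable states, by lexicographic induction on $(k,l)$, for all $n$ and $\sigma$ at once. Each step computes its constants from finitely many earlier ones, so the resulting functions are computable.

If $l=0$, every $\mu_{h_0,o}$ is supported on leaves and has failure mass at most $n\zeta$. Conditioning on stop leaves changes its mean offer by at most $2n^2\zeta$, and finitely many leaves give the same mean. Hence $\zeta=\sigma/(4n^2)$ and $N=\lceil2/\sigma\rceil$ suffice. From now on $l\ge1$.

#### Constants

The letters $C$ and $c$ denote large and small positive constants computable from $(k,n,\sigma)$. They may change from line to line. Put
$$\pi=\sigma/16,\qquad \varepsilon=\frac{\pi}{8(4kn^2+1)}.$$
We make the following choices in order.

1. Claim 6 will construct a game whose size $n'$ depends only on $(k,n,\sigma)$. Take constants $(\zeta_1,N_1)$ valid for all games with fewer than $k$ coordinates, size $n'$ and slack $\sigma/2$. If $k=0$, take both equal to one.
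2. Take a rational $\beta_0>0$ sufficiently small in terms of $(k,n,\sigma)$ and $\zeta_1$, as required by the explicit inequalities below. Put $\beta_{i+1}=\beta_i^6$, and take $\eta\le\beta_{n+1}$ with $1/\eta$ an integer.
3. Take constants $(\zeta_2,N_2)$ valid for $k$ coordinates, at most $l-1$ enterable states, size $n+1$ and slack $\eta$.
4. Take $0<\gamma<1$ with $\gamma+\gamma^{1/n^2}\le\zeta_2$, and put $\zeta'=\min(\eta,\gamma/3)$.

Finally, set
$$J=n\big((n+1)/\eta+1\big)^k,\qquad \zeta=(\zeta'/2)^{J+2},\qquad N=N_1N_2/\eta.$$
By item 3, we may assume that $G$ has exactly $l$ enterable states.

#### Good positions

The *position* of an inner node $h$ is $(s(h),z)$, where $z$ is $v(h)$ rounded up to $\eta\mathbb Z^k$. There are at most $J$ positions. Let $Z_i$ be the set of positions of nodes with risk at most $(\zeta'/2)^{i+1}$. These sets decrease, so $Z_i=Z_{i+1}$ for some $i\le J$. Call the positions in this set *good*. The position of $h_0$ is good.

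Turn each inner node whose position is not good into a failure leaf with the same offer. From a node of risk at most $(\zeta'/2)^{i+2}$, such a node is reached with probability at most $\zeta'/2$, by the maximal inequality.

We call the modified strategy the *given strategy*. All its inner nodes have good positions, and each good position has a *representative* node of risk at most $\zeta'$. It suffices to find, for each good $(s,z)$, a winning node of $G^\sigma$ at $s$ with promise at least $z-\sigma\mathbf 1$.

#### Removing one state

A *shift* is a monotone, $2$-Lipschitz map $\phi:[-n,n]^k\to\mathbb R^k$ with convex components such that
$$v-\tfrac\sigma4\mathbf 1\le\phi(v)\le v,\qquad \phi(\Lambda_s(v))\le\Lambda_s^{\sigma/2}(\phi(v)).$$
The second condition is required for enterable $s$ and $c_s\le v\le\mathbf 1$. Subtracting $t\mathbf 1$ with $0\le t\le\sigma/4$ is a shift.

Apply a shift to all promises of the given strategy, leaving the offers of leaves unchanged. By Jensen's inequality, the result is a strategy for $G^{\sigma/2}$. No risk increases, because lowering promises weakens (3).

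**Claim 1.** Let $t$ be an enterable state and $\phi$ a shift. Modify $G^\sigma$ at every outcome with $t\in S_o$ by removing the successor $t$ and adding the stop offers $\phi(\Lambda_t(z))$ for all good $(t,z)$. Then, for each good $(s,z)$, the modified game has a winning node at $s$ with promise at least $\phi(z)-3\eta\mathbf 1$.

*Proof.* Apply $\phi$, and redirect every transition into a node at $t$ to the stop leaf for its position. Since positions round upward, (2) still holds. This gives a strategy in the corresponding modification of $G^{\sigma/2}$, which has size $n+1$ and fewer enterable states. Apply item 3 to the representative of $(s,z)$. Its shifted promise is at least $\phi(z)-2\eta\mathbf 1$. ∎

Let $s^*$ be an enterable state of least level. There are two cases.

#### Case A: $m(s^*)=1$

Here $s^*$ releases all coordinates, so the slack is renewed at each visit to $s^*$. This case includes $k=0$.

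List the enterable states as $S^\circ=\{t_1,\dots,t_l\}$ with $t_l=s^*$. Put $\delta_*=\sigma/(8n)$ and $\delta_i=(l-i)\delta_*$. Let *phase $i$* consist of the strategies of Claim 1 for $t_i$ and the shift $v\mapsto v-\delta_i\mathbf 1$.

An added stop leaf of phase $i$ has offer $\Lambda_{t_i}(z)-\delta_i\mathbf 1$. Replace it by the node for $(t_i,z)$ in the next phase, taken cyclically.

- For $i<l$, the new offer is at least $\Lambda_{t_i}(z)-(\delta_{i+1}+3\eta)\mathbf 1$.
- For $i=l$, it is at least $\Lambda_{s^*}(z)+(\sigma-\delta_1-3\eta)\mathbf 1$.

As $3\eta\le\delta_*/2$, each substitution has a surplus of at least $\delta_*/2$ in every coordinate. The nodes of phase 1 have promises at least $z-\frac\sigma8\mathbf 1$, as required.

A play with infinitely many switches has $I=S^\circ$, for which (3) only requires $S^\circ\in\mathcal F_0$. If this holds, we are done. We are also done if no good position has an enterable state, since there are then no switches. Otherwise, we modify the construction so that switching almost surely ceases.

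Mark the outcomes with $E_o\neq\emptyset$. Define a game $H$ from $G^\sigma$ as follows. At each outcome that is not firm, remove all successors and add the stop offers $\Lambda_s(z)-\frac\sigma4\mathbf 1$ for good $(s,z)$ with $s\in S_o$.

**Claim 2.** The game $H$ has a winning node at some state $t\in S^\circ$.

*Proof.* Work in the given strategy. For $t'\in S^\circ$, call a node a *$t'$-target* if it is at $t'$ or has risk greater than $\gamma$. Let $D_{t'}(h)$ be the supremum of the probability of reaching a $t'$-target at a positive time. The supremum is over adversaries that use only tight distributions and halt where there is none.

Suppose that $D_{t'}(h)>\gamma$ for all $t'$ and all inner nodes $h$ at enterable states with risk at most $\gamma$. In particular, the states of these nodes have tight distributions. Start at a representative with an enterable state. Let the adversary pursue the targets for $t_1,\dots,t_l$ cyclically, each for a finite time that gives success probability greater than $\gamma$.

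No stop leaf is reached. By the conditional Borel–Cantelli lemma, almost surely the play either reaches a node of risk greater than $\gamma$, or has $I=S^\circ$ and is lost. These events have total probability at most $\zeta'/\gamma+\zeta'<1$, a contradiction.

Hence some $h$ at an enterable state $t$ satisfies $\operatorname{risk}(h)\le\gamma$ and $D_{t'}(h)\le\gamma$ for some $t'$. Apply Lemma 1 with $r=1$, taking $D=1$ on targets and $D=D_{t'}$ elsewhere, and treating the starting node as a separate non-target copy. Under every adversary, $t'$ is entered through firm outcomes only with probability at most $\gamma^{1/n^2}$.

Subtract $\frac\sigma4\mathbf 1$ from the promises. At outcomes that are not firm, replace inner successors by the added stop leaves. At firm outcomes, replace successors at $t'$ by failure leaves with the same offers. The risk of $h$ is now at most $\gamma+\gamma^{1/n^2}\le\zeta_2$, in a variant of $G^{\sigma/2}$ where $t'$ is not enterable. Item 3 proves the claim. ∎

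Call the strategy from Claim 2 the *escape*, and put $\lambda=\delta_*/(8n)$. All offers lie in $[-n-1,n+1]^k$, so redirecting probability $\lambda$ costs at most $\delta_*/2$. We make two changes.

- At each phase switch at $t$, enter the escape with probability $\lambda$.
- Replace each added stop leaf of the escape by the corresponding node of phase 1, which has a surplus of at least $\sigma/8$. If its outcome is marked, go instead with probability $\lambda$ to a stop leaf with an offer in $E_o$.

Both changes preserve (2).

The play can leave the escape only when the adversary selects a distribution that is not tight. Each such selection within the escape ends the play with probability at least $\lambda/n$. Hence the escape is almost surely left only finitely often. After the last departure, infinitely many phase switches would almost surely lead into the escape again, where no further switch occurs. So there are almost surely finitely many switches, which completes Case A.

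#### Case B: $m(s^*)=d+1$ with $d\ge1$

Write $v=(x,y)$ with $x\in\mathbb R^d$, and put $e=(\mathbf 1,0)$ and $e'=(0,\mathbf 1)$. The state $s^*$ releases all of $y$. No enterable state releases any part of $x$, so losses in $x$ are never refunded.

The plan is to locate the largest discrepancy between the given promises and the winning ones. Near that point $x$ will be almost constant. We can then freeze it and apply the induction hypothesis with fewer coordinates.

Let $V(x)=|x+n\mathbf 1|_2^2$. For $\tau\in[\pi/4,2\pi]$ and $|\kappa|_2\le\varepsilon$, define
$$\phi_{\tau,\kappa}(x,y)=\big(x+(\varepsilon V(x)-\tau)\mathbf 1+\kappa,\ y\big).$$
Since $\varepsilon V+\varepsilon\le\pi/8$, this map lowers every coordinate of $x$ by an amount between $\pi/8$ and $3\pi$. It is a shift, and so is $v\mapsto v-\pi e$.

Let $H$ now denote $G^\sigma$ with the stop offers $\Lambda_{s^*}(z)-\pi e$, for good $(s^*,z)$, added at each outcome with $s^*\in S_o$. Define

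- $W_s=\operatorname{dc}\{\text{promises of winning nodes of }H\text{ at }s\}$;
- $W_o=\operatorname{dc}\{\text{stop offers of }H\text{ at }o\text{, and offers of winning nodes of }H\text{ at states in }S_o\}$.

The generating points lie in $[-n-1,n+1]^k$. Each $W_s$ is closed, because it has finitely many generators.

Claim 1 gives $z-\pi e-3\eta\mathbf 1\in W_s$ for all good $(s,z)$. Thus $\tau=2\pi$ satisfies
$$\phi_{\tau,\kappa}(z)-\tfrac\sigma4e'\in W_{s^*}\qquad\text{for all good }(s^*,z)\text{ and all }|\kappa|_2\le\varepsilon. \tag{5}$$
Fix the least $\tau\in[\pi/4,2\pi]$ that satisfies (5).

**Claim 3.** For all good $(s,z)$ and all $|\kappa|_2\le\varepsilon$,
$$\phi_{\tau,\kappa}(z)-3\eta\mathbf 1\in W_s. \tag{6}$$
If $\omega$ is a mixture of offers of inner nodes and stop leaves that the given strategy uses at outcome $o$, then
$$\phi_{\tau,\kappa}(\omega)-3\eta\mathbf 1\in W_o. \tag{7}$$

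*Proof.* Because $s^*$ releases all of $y$,
$$\Lambda^\sigma_{s^*}\big(\phi_{\tau,\kappa}(z)-\tfrac\sigma4e'\big)\ge\phi_{\tau,\kappa}(\Lambda_{s^*}(z)). \tag{8}$$
Apply Claim 1 to $s^*$ and $\phi_{\tau,\kappa}$. By (5) and (8), its added stop leaves can be replaced by mixtures of winning nodes of $H$. At most one switch occurs, which proves (6).

For the offer of an inner node, (7) follows from (6) and the definition of a shift. For a stop leaf, it follows from $\phi_{\tau,\kappa}(\omega)\le\omega$. Convexity gives it for mixtures. ∎

*Suppose first that $\tau\le\pi/2$.* Take one finite winning strategy for $H$ that contains every winning pair of state and promise. By (5) and (8) with $\kappa=0$, each added stop leaf can be replaced by a mixture of its nodes, with a surplus of at least $\pi/2$ in the first coordinate.

That coordinate is a bounded submartingale, and each switch contributes at least $\pi/2$ to its expected increase. The expected number of switches is therefore finite, and we obtain a winning strategy for $G^\sigma$. By (6) and mixing, it contains the required nodes.

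*It remains to rule out $\tau>\pi/2$.* Assume this inequality, and write $F(x)=x+(\varepsilon V(x)-\tau)\mathbf 1$.

**Claim 4.** There are a good position $(s^*,(x^*,y^*))$ and a probability vector $g\in\mathbb R^d$ such that, with
$$\kappa^*=\varepsilon g/|g|_2,\qquad w^*=F(x^*)+\kappa^*,\qquad \eta_1=64n\eta/\sigma,$$
we have
$$\sup_{(x,y)\in W_{s^*}}\langle g,x\rangle<\langle g,w^*\rangle+\eta_1. \tag{9}$$

*Proof.* Condition (5) fails for $\tau-\eta$. So there are a good $(s^*,(x^*,y^*))$ and a $\kappa$ such that $w=F(x^*)+\kappa$ satisfies
$$(w+\eta\mathbf 1,\ y^*-\tfrac\sigma4\mathbf 1)\notin W_{s^*}.$$
On the other hand, $(w,y^*)-3\eta\mathbf 1\in W_{s^*}$ by (6).

Suppose that $(w+\eta_1\mathbf 1,y')\in W_{s^*}$ for some $y'$. We may take $y'\ge-(n+1)\mathbf 1$. Mix this point, with weight $\sigma/(16n)$, with the preceding one. The result dominates the excluded point, which is impossible.

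Thus $w+\eta_1\mathbf 1$ lies outside the projection of $W_{s^*}$ to $\mathbb R^d$. This projection is nonempty, closed, convex and downward closed, so a probability vector $g$ separates the two strictly. Finally, $\langle g,\kappa\rangle\le\langle g,\kappa^*\rangle$. ∎

Let $\hat x$ be $w^*+\eta_1\mathbf 1$ rounded up to $\eta\mathbb Z^d$. We shall construct a winning node of $H$ at $s^*$ whose promise begins with $\hat x$. This contradicts (9).

Define the *height* of an outcome as $\sup_{(x,y)\in W_o}\langle g,x-w^*\rangle$, with $\sup\emptyset=-\infty$. There are at most $n$ outcomes, so one of the intervals $(\beta_{i+1},\beta_i]$, $0\le i\le n$, contains no height. Write $\beta=\beta_i$ and $r=\beta^5$. Mark the outcomes of height greater than $\beta$. All others have height at most $\beta^6$.

Let $x$ be the first part of the offer of an inner node or stop leaf used at an unmarked outcome. By (7) with $\kappa=\kappa^*$, and since $\eta\le\beta^6$,
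$$\langle g,x-x^*\rangle+\varepsilon\big(V(x)-V(x^*)\big)\le4\beta^6.$$
Expanding $V$ gives
$$\ell(x):=4\beta^6-\big\langle g+2\varepsilon(x^*+n\mathbf 1),\,x-x^*\big\rangle\ \ge\ \varepsilon|x-x^*|_2^2. \tag{10}$$

Write $x(h)$ for the first part of the offer of a node $h$. At enterable states it is also the first part of the promise. Put $D(h)=\ell(x(h))+M\operatorname{risk}(h)$, where $M\ge1$ depends only on $(k,n,\sigma)$. Failure leaves have risk one and bounded offers. So, for $M$ large enough,
$$D(h)\ge\varepsilon|x(h)-x^*|_2^2+\operatorname{risk}(h) \tag{11}$$
for every node used at an unmarked outcome.

The representative $h^*$ of $(s^*,(x^*,y^*))$ also satisfies (11), and $D(h^*)\le C\beta^6<r$. Since $\ell$ is affine and nonincreasing, (2) shows that $D$ satisfies the hypothesis of Lemma 1. Therefore, from $h^*$ and under every adversary,
$$\Pr\big(\{D\ge r\}\text{ is reached through firm outcomes only}\big)\le(C\beta)^{1/n^2}. \tag{12}$$

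Call a node *retained* if it can be reached from $h^*$ through firm outcomes along a path on which $D<r$ throughout. By (11), retained nodes satisfy $|x(h)-x^*|\le C\sqrt r$. For small $\beta_0$ it follows that
$$x(h)-\tfrac\sigma4\mathbf 1\le\hat x\le x(h). \tag{13}$$

**Claim 5.** Let $h$ be a retained inner node, and write $\bar\omega_{h,o}=(\bar x_o,\bar y_o)$. There are vectors $w_o$ with $(w_o,\bar y_o-\frac\sigma8\mathbf 1)\in W_o$ such that
$$\sum_{o\text{ not firm}}\nu(o)(w_o-\hat x)\ge0\qquad\text{for all }\nu\in\Gamma_{s(h)}. \tag{14}$$

*Proof.* We have $\operatorname{risk}(h)<r$, so every $\mu_{h,o}$ has failure mass at most $nr$. By (7), there is a constant $C_0$, depending only on $(k,n,\sigma)$, such that
$$(F(\bar x_o)+\kappa,\ \bar y_o)-C_0r\mathbf 1\in W_o\qquad\text{for all }|\kappa|_2\le\varepsilon. \tag{15}$$
Start with $w_o=F(\bar x_o)+\kappa^*-C_0r\mathbf 1$ for every outcome.

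We improve $w_o$ when $o$ is marked and $|\bar x_o-x^*|\le\beta/4$. In that case $\langle g,w_o-w^*\rangle\le\beta/2$. Hence some generator $(w',y')$ of $W_o$ satisfies $\langle g,w'-w_o\rangle\ge\beta/2$. For $0<\lambda<1/2$, put
$$\kappa'=\frac{\lambda}{1-\lambda}\Big(\frac\beta4\mathbf 1-(w'-w_o)\Big).$$
Then $\langle g,\kappa'\rangle\le-\lambda\beta/4$ and $|\kappa'|_2\le C\lambda$. Choosing $\lambda=c\beta$ with $c$ small gives
$$|\kappa^*+\kappa'|_2^2\le\varepsilon^2-\varepsilon\lambda\beta/2+C\lambda^2\le\varepsilon^2.$$
We may therefore use $\kappa^*+\kappa'$ in (15), and mix the resulting point with $(w',y')$, giving the latter weight $\lambda$. The first part of the mixture is
$$(1-\lambda)(w_o+\kappa')+\lambda w'=w_o+\tfrac{\lambda\beta}4\mathbf 1,$$
and the second part is at least $\bar y_o-\frac\sigma8\mathbf 1$. Replace $w_o$ by this first part. The gain is $c\beta^2$ in every coordinate.

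If $\nu$ is tight, the sum in (14) is zero. Otherwise $\nu$ gives probability at least $1/n$ to a marked outcome $o_1$. Inequality (2) and the expansion of $V$ at $x(h)$ yield
$$\sum_o\nu(o)F(\bar x_o)\ge F(x(h))+\varepsilon\sum_o\nu(o)\,|\bar x_o-x(h)|_2^2\,\mathbf 1.$$
Either $w_{o_1}$ was improved, or $|\bar x_{o_1}-x(h)|\ge\beta/8$. In both cases,
$$\sum_o\nu(o)(w_o-w^*)\ge(c\beta^2-C\sqrt r)\mathbf 1.$$

At a firm outcome, $\int D\,d\mu_{h,o}\le nr$, so (11) gives $|w_o-w^*|\le C\sqrt r$. Also $|\hat x-w^*|\le C\eta$. The left side of (14) is therefore at least $(c\beta^2-C\beta^{5/2})\mathbf 1$, which is nonnegative for small $\beta_0$. ∎

**Claim 6.** The game $H$ has a winning node at $s^*$ whose promise begins with $\hat x$.

*Proof.* Give each retained inner node $h$ the label $\big(s(h),(\hat y_o)_{o\text{ not firm}}\big)$, where $\hat y_o$ is $\bar y_o-\frac\sigma8\mathbf 1$ rounded down to multiples of $\sigma/8$. For each label that occurs, fix the vectors $w_o$ of Claim 5 for one node with that label. Then $(w_o,\hat y_o)\in W_o$, and (14) holds.

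Define a promise game $G'$ with $k-d$ coordinates whose states are these labels.

- A label over $s$ has copies of the outcomes and distributions of $s$, and level $m(s)-d$. Its floor is the second part of $c_s-\frac\sigma2\mathbf 1$. Its offer map sends $y$ to the second part of $\Lambda_s^{\sigma/2}(\hat x,y)$.
- An outcome that is not firm has no successors and the single stop offer $\hat y_o$.
- A firm outcome has as successors all labels over states in $S_o$. Its stop offers are the $y$ such that $(x,y)\in E_o$ for some $x\ge\hat x$.
- A set of labels is in $\mathcal F'_0$ if its set of underlying states is in $\mathcal F_0$ and in every $\mathcal F_j$ with $j\le d$ and $\hat x_j>0$. For $j\ge1$, it is in $\mathcal F'_j$ if that set is in $\mathcal F_{d+j}$.

There are at most $n\big(8(2n+1)/\sigma+1\big)^{kn}$ labels. So $G'$ has a size $n'$ that depends only on $(k,n,\sigma)$, and not on $\beta$ or $\eta$.

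The given strategy induces one for $G'$. A retained inner node with promise $(x,y)$ receives the promise $y-\frac\sigma4\mathbf 1$. At outcomes that are not firm, the strategy stops. At firm outcomes it keeps its distributions, and successors with $D\ge r$ become failure leaves. Leaves at firm outcomes keep the second part of their offers.

By (13), the retained stop leaves are permitted, and the second part of each mean offer drops by at most $\sigma/4$. Hence (2) holds. Again by (13), an infinite play of retained nodes that satisfies (3) in $G$ satisfies it in $G'$. By (12), the risk of $h^*$ in $G'$ is at most
$$\zeta'+(C\beta_0)^{1/n^2}\le\zeta_1.$$
Item 1 now gives a winning $N_1$-grid strategy for $(G')^{\sigma/2}$ with a node over $s^*$.

Lift this strategy to $H$ by replacing each promise $y$ by $(\hat x,y)$. At a firm outcome, lift each stop offer to a point $(x,y)\in E_o$ with $x\ge\hat x$. At any other outcome, continue with a finite mixture of winning nodes and stop leaves of $H$ whose mean offer dominates $(w_o,\hat y_o)$.

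The bounds on promises hold by (13). Inequality (2) holds in the first $d$ coordinates by (14), and in the others by construction. A play that meets an outcome that is not firm continues in a winning strategy or stops. For the remaining plays, (3) follows from the definition of the families $\mathcal F'_j$. The lifted strategy is therefore winning. ∎

Since $\langle g,\hat x\rangle\ge\langle g,w^*\rangle+\eta_1$, Claim 6 contradicts (9). Hence $\tau\le\pi/2$. This completes Case B and the proof of Theorem 1. ∎

**Remark 2.** The two corrections in $\phi_{\tau,\kappa}$ have different roles. The quadratic term keeps the promise near $x^*$ in (10). The ball turns an advantage in the single direction $g$ into an advantage in every coordinate in Claim 5. The latter is needed because different coordinates face different adversaries.

### 4.3 Robust decidability of controller synthesis

**Theorem 2.** There is an algorithm that takes a finite polytopic system, an initial state, a PCTL\* formula $\Phi$ in positive normal form and a rational $\delta\in(0,1)$, and does one of the following, with enforcement understood as in Definition 2:

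1. it returns a finite-memory randomized controller that enforces $\Phi^\delta$;
2. it reports, correctly, that no controller enforces $\Phi$.

**Proof.** Construct $G=G(\mathbb I,\Phi)$, put $\sigma=\delta/(k+1)$, and compute $N$ from Theorem 1. Use Proposition 3 to test whether $G^\sigma$ has a winning $N$-grid strategy with a node at an initial state. If it does, Proposition 2 supplies the controller. If it does not, Proposition 1 and Theorem 1 exclude every controller for $\Phi$. ∎

**Corollary 1.** Let LTL formulas $\Psi_1,\dots,\Psi_r$ and a rational $\delta\in(0,1)$ be given, together with a finite polytopic system such as a turn-based stochastic game, and an initial state. Call $\rho\in[0,1]^r$ achievable if some controller satisfies each $\Psi_i$ with probability at least $\rho_i$ against all adversaries. One can compute finitely many vectors, each achieved by a finite-memory randomized controller, such that every achievable vector is dominated by one of them plus $\delta\mathbf 1$.

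**Proof.** Apply Theorem 2, with tolerance $\delta/2$, to $\bigwedge_i\mathsf P_{\ge\rho_i}[\Psi_i]$ for every $\rho$ on a grid of mesh $\delta/2$. ∎

For continuous-state systems we use the following transfer, proved in Appendix B.

**Lemma 2.** Under Assumption 1, let $0\le\vartheta_1<\vartheta_2$ and $x_0\in\mathcal W$ be rational. One can compute a finite polytopic system $\mathbb I$ with an initial state $q_0$ such that, for every formula:

1. if a controller enforces it on $\mathbb X_{\vartheta_2}$ from $x_0$, then some controller enforces it on $\mathbb I$ from $q_0$;
2. a finite-memory controller that enforces it on $\mathbb I$ from $q_0$ also enforces it on $\mathbb X_{\vartheta_1}$ from $x_0$.

**Theorem 3 (Robust completeness).** Let (1) have finitely many inputs and satisfy Assumption 1, with $p\in\{1,\infty\}$. Let $\Phi$ be a PCTL\* formula in positive normal form, and let $x_0\in\mathcal W$, $0\le\vartheta_1<\vartheta_2$ and $\delta\in(0,1)$ be rational. An algorithm either returns a finite-memory randomized controller that enforces $\Phi^\delta$ on $\mathbb X_{\vartheta_1}$ from $x_0$, or reports correctly that no controller enforces $\Phi$ on $\mathbb X_{\vartheta_2}$ from $x_0$.

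**Proof.** Apply Theorem 2 to the system of Lemma 2. ∎

## 5 Conclusion

Robust completeness extends from one linear-time property to positive PCTL\* specifications, provided that the probability bounds receive an arbitrarily small tolerance. The abstraction discretizes both the states and the probabilities that remain to be delivered. It is sound for every mesh of the probability grid, and complete for a computable one.

The mesh produced by the induction is extremely small, and the complexity of the problem remains open. The tolerance removes the content of bounds of the form $\mathsf P_{>0}$. The proof also uses randomized memory and a separate worst case for each operator. It makes no claim about deterministic synthesis, or about a semantics in which one adversary is fixed for the whole formula.

## A Proofs of Section 3

We use Lévy's zero–one law: the conditional probability of an event of the play, given its first $t$ steps, converges almost surely to the indicator of that event.

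**Proof of Proposition 1.** Fix a controller and an annotation as in Definition 2. The reading nodes are the histories that have positive probability under some adversary. The acting nodes are these histories extended by an input of positive probability. There are countably many of each. The controller supplies the distributions, the annotation supplies $A$, and the list evolves deterministically.

At a reading node, let $v_j$ be the infimum over adversaries of the probability that the automaton started in $a_j$ accepts the annotations from the present one onward. At an acting node, define $v_j$ in the same way, using the updated list and the annotations from the next one onward. Let $B$ consist of the automaton states with value one at the reading node.

The floors hold by Definition 2. An adversary can select any vertex first and continue almost optimally from every successor, which gives (2). If a value equals one, then so does the corresponding value at every successor. This gives $B'\supseteq B\cdot A$.

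Fix an adversary, a time and an index, and follow the automaton run that starts there. At each later time, its promise is at most its conditional acceptance probability. By Lévy's law, almost surely the run accepts or its promise tends to zero.

There are countably many such runs. For $j<\min_{s\in I}m(s)$, the $j$th list entries eventually form one of them. Hence (3) holds almost surely. ∎

**Proof of Proposition 2.** Use the reading nodes as modes and their sets $A$ as annotations. Histories that cannot occur receive the empty annotation. In a given mode, the controller draws the input with the law induced by the distribution on acting nodes. After observing the next state, it draws an acting node conditionally on that input, and then the next reading node.

Every law in a polytope is a random choice among its vertices. So each adversary of the system induces an adversary of the game.

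Start at any reading node with index $j_0$, and follow its run, with indices $j_t$. By (4), the index decreases exactly when it is released, which happens fewer than $k$ times. By (2),
$$v_{j_t}(h_t)+\sigma\cdot(\text{number of releases so far})$$
is a bounded submartingale, so it converges almost surely.

The index is eventually constant. If the run rejects, then (3) shows that, almost surely, the limit of its promise is at most zero. In any case the limit is at most one. Therefore
$$\Pr(\text{the run accepts})\ge v_{j_0}(h_0)-k\sigma.$$
For $\mathsf P_{\bowtie\rho}[\Psi]\in A$, the floor in $G^\sigma$ is at least $\rho-\sigma$. The probability of $\Psi$ is thus at least $\rho-\delta$.

A run that starts in $B$ stays in the sets $B$ of all later reading nodes. Its conditional acceptance probability is then always at least $1-\delta>0$. By Lévy's law, it accepts almost surely. ∎

**Proof of Proposition 3.** We use the following result [22]. In a finite turn-based stochastic game with a Muller objective, the set of states from which a player can win with probability one is computable, and so is a deterministic finite-memory strategy that does so.

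The positions of our game are the finitely many pairs $(s,v)$ with $v$ on the grid and $c_s-\sigma\mathbf 1\le v\le\mathbf 1$. At such a position, a *pattern* assigns to each outcome $o$ a nonempty set of positions with states in $S_o$. It is *feasible* if distributions with exactly these supports satisfy (2). Linear programming decides this, and we fix rational distributions for each feasible pattern.

The controller selects a feasible pattern, and loses if there is none. The adversary then selects $\nu$, and chance draws the outcome and the next position. On a finite grid, (3) is a Muller condition.

A finite-memory strategy that wins this game almost surely gives a winning grid strategy. Conversely, take a winning grid strategy. Reweight each of its distributions, without changing its support, so that the marginal on positions is the fixed one. Almost-sure satisfaction of a Muller condition under all adversaries in a finite MDP depends only on supports. The result is therefore an almost-surely winning randomized strategy in the turn-based game. ∎

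## B Proofs of Section 4

**Proof of Lemma 2.** Put $\chi=(\vartheta_2-\vartheta_1)/4$ and $\bar\vartheta=(\vartheta_1+\vartheta_2)/2$. By Assumption 1, we can compute a rational rectangular partition of $\mathcal W$ with the following properties:

- it respects the labels, and its cells have diameter at most $\chi$;
- for each cell $q$ and input $u$, a computed rational law $\sum_i\lambda_i\delta_{y_i}$ is within $p$-Wasserstein distance $\chi$ of the law of $f(x,u)+b(x)w_t$, for every $x\in q$.

The states of $\mathbb I$ are the cells and the absorbing state $\Delta$. The initial state is the cell containing $x_0$. Choose a representative point in each cell, with $x_0$ representing its own.

Let $[\![\mathcal T]\!](q,u)$ consist of the second marginals of those distributions on pairs $(i,q')$ whose first marginal is $(\lambda_i)$ and under which $\operatorname{dist}(y_i,q')$ has $\mathcal L_p$-norm at most $\bar\vartheta$. For $p=1$ this is a linear inequality, and for $p=\infty$ it is a restriction on the support. In both cases we obtain a nonempty, computable rational polytope.

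For the first assertion, take a point of this polytope and a witnessing distribution. Move the mass of each pair $(i,q')$ from $y_i$ to the representative of $q'$. If $q'=\Delta$, move it to an exterior point within distance $\operatorname{dist}(y_i,\Delta)+\chi$. The resulting law is within distance $\bar\vartheta+2\chi=\vartheta_2$ of the nominal law.

Thus every adversary of $\mathbb I$ is realized by an adversary of $\mathbb X_{\vartheta_2}$ that visits only representatives and $\Delta$. Restricting the controller and its annotation to these histories proves the assertion.

For the second assertion, run the controller on the cells of the concrete states, and annotate each history as its projection is annotated. A law admissible in $\mathbb X_{\vartheta_1}$ is within distance $\vartheta_1+\chi\le\bar\vartheta$ of $\sum_i\lambda_i\delta_{y_i}$. Its cell probabilities therefore lie in $[\![\mathcal T]\!](q,u)$. By convexity, this remains true after conditioning only on the projected history. Hence the projected process is generated by an adversary of $\mathbb I$, and all annotated bounds hold. ∎
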